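# Accuracy Limits for Polynomial Control Synthesis along Bang-Bang Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the polynomial controllers that Zhao, Mohan and Vasudevan extract from occupation measures can converge to a discontinuous optimal control. The error is measured in $L^2$ along the optimal trajectory. The dynamics are polynomial, and the optimal control is piecewise constant with finitely many switches, at each of which the trajectory fails to be analytic. Every controller of degree $k$ whose magnitude on a box around the trajectory is at most $e^B$, $B\ge1$, has error at least $c/\sqrt{B(k+B)}$. This is sharp for $C\log k\le B\le k$. If the arcs of the trajectory are exponential polynomials, as they are for time-invariant linear and bilinear systems, no controller of degree $k$ has error below $ck^{-d}$. The integer $d$ is determined by the rank over $\mathbb Q$ of the exponents. The controller extracted from exact moments attains this rate under a Diophantine condition, which holds for algebraic exponents and cannot be omitted. Every positive integer $d$ occurs, but for $d\ge2$ the rate requires controllers of magnitude $k^{ck^d}$. Three examples are worked out.

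## 1 Introduction

An optimal control problem can be written as a linear program over occupation measures [1]. When the data are polynomial, this program can be approximated by a hierarchy of semidefinite programs (SDPs) [2]. Rates of convergence for the optimal values of such hierarchies are known under various hypotheses [3, 4].

Zhao, Mohan and Vasudevan [5], extending [6], obtain a controller from each SDP. They solve a linear system in the moment matrix, and its solution is a polynomial $u_k(t,x)$ of degree $k$. The main feature of their method is that the optimal control may be discontinuous. Their convergence theorem for $u_k$ is weak, holds along a subsequence, and gives no rate.

Later work leaves the rate open. Moment matching is an $L^2$ projection [7], and Khattabi, Tacchi-Bénard and Olaru [8] recently used this fact to add input constraints to the extraction. Marx et al. [9] recover functions of bounded variation from exact moments at the $L^1$ rate $O(k^{-1/4})$, using semi-algebraic approximants. Polynomials in $t$ alone approximate a jump at the classical $L^2$ rate $k^{-1/2}$. We know of no sharp rate for polynomials in $(t,x)$.

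The closest mathematics concerns polynomials on curves. Olver and Xu [10] use quadratic curves to approximate singular functions. Growth and Markov inequalities on a single exponential curve are due to Coman and Poletsky [11, 12], Bos, Brudnyi and Levenberg [13], and Kadyrov and Lawrence [14]. The scale $k^d\log k$ and the role of Diophantine conditions already appear in [11, 12, 14]. Control synthesis needs an approximation theorem as well, and one polynomial must be accurate on several different arcs at once.

We consider piecewise constant optimal controls with finitely many switches, at each of which the trajectory is not analytic. Let $e(k,B)$ be the least $L^2$ error, along the optimal trajectory, of a controller of degree $k$ and magnitude at most $e^B$. We prove that

$$
e(k,B)\asymp\begin{cases}(kB)^{-1/2}, & C\log k\le B\le k,\\[4pt] \max\left\{k^{-d},\ \dfrac{\log(2B/k)}{B}\right\}, & k\le B\le\infty .\end{cases}
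$$

The first line holds for all polynomial dynamics. The second assumes that the arcs are exponential polynomials, and its upper bound also assumes a Diophantine condition. The exponent $d$ is defined in (8). The case $B=\infty$ gives the exact order $k^{-d}$ for the extraction of [5] applied to exact moments. The lower bounds hold for every polynomial, and hence for the output of every SDP. We make no claim about closed-loop trajectories.

Section 2 sets up the problem and collects polynomial inequalities. Section 3 treats general polynomial systems, Section 4 treats exponential arcs, and Section 5 gives examples, including the double integrator of [5].

## 2 Preliminaries

This section defines the error of a controller and records the one-variable tools used later.

### 2.1 Notation

The $j$-th component of a vector $y$ is $[y]_j$. The supremum of $|p|$ on a set $Y$ is $\|p\|_Y$, and degree means total degree. Positive constants $c,C$ may change from line to line. They depend on the problem and on other data declared to be fixed, but never on the parameters $k,B,K,\eta,\nu$. We write $a\asymp b$ when $cb\le a\le Cb$.

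### 2.2 Problem Formulation

Consider the system

$$\dot x=f(t,x)+g(t,x)u,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m,\tag{1}$$

where $f,g$ are polynomial and $U$ is a box. Let $(x^*,u^*)$ be an optimal pair on $[0,T]$ for a problem of the kind studied in [5], with state constraint set $X$ and target $X_T$. If the terminal time is free, $T$ is its optimal value. We assume the following throughout.

**Assumption 1.** There are times $0=\tau_0<\dots<\tau_r=T$, with $r\ge2$, such that $u^*$ equals a constant $v_i$ almost everywhere on $I_i=[\tau_{i-1},\tau_i]$. For $0<i<r$, we have $v_i\ne v_{i+1}$, and $x^*$ is not analytic at $\tau_i$.

The last condition holds, for instance, if $g$ has independent columns at the switching points. On $I_i$ the trajectory agrees with a function $x_i$ that is holomorphic near $I_i$. We call the graph of $x_i$ over $I_i$ *arc $i$*.

Let $\gamma$ be the occupation measure of $x^*$, that is, the image of $dt$ under $t\mapsto(t,x^*(t))$. Let $d\sigma=u^*d\gamma$. The method of [5] finds a controller of degree at most $k$ by solving

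$$M_k(y_\gamma)\,\mathrm{vec}([u_k]_j)=y_{[\sigma]_j},\qquad j=1,\dots,m.\tag{2}$$

Here $M_k(y_\gamma)$ is the Gram matrix in $L^2(\gamma)$ of the monomials of degree at most $k$. The vector $y_{[\sigma]_j}$ lists their integrals against $[\sigma]_j$, and $\mathrm{vec}$ denotes the coefficient vector. An SDP supplies approximations of these moments. We reserve the symbol $u_k$ for a solution of (2) with the exact moments.

Fix $Y=[0,T]\times Z$, where $Z$ is a compact box whose interior contains $x^*([0,T])$. For $p\in\mathbb R[t,x]^m$ define

$$E(p)=\|p(\cdot,x^*(\cdot))-u^*\|_{L^2(0,T)},$$

and set

$$e(k,B)=\inf\{E(p):\deg p\le k,\ \|p\|_Y\le e^B\},\qquad e_k=e(k,\infty).$$

The following fact is known [7, 8].

**Lemma 2.** *Equation (2) is solvable, and every solution satisfies $E(u_k)=e_k$.*

*Proof.* The equations (2) are the normal equations of the least squares problem that defines $e_k$. ∎

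### 2.3 Polynomial Inequalities

Bernstein's inequality states that a polynomial $q$ of degree at most $k$ satisfies

$$|q(z)|\le\|q\|_{[-1,1]}\,\big|z+\sqrt{z^2-1}\big|^k,\qquad z\in\mathbb C,\tag{3}$$

for the branch on which $|z+\sqrt{z^2-1}|\ge1$. This modulus is at most $1+2|z|$, and it is at most $2|z|$ for real $|z|\ge1$. It equals one on $(-1,1)$ and is Lipschitz near each point of that interval. Apply (3) to one variable at a time. For a fixed interior point $z_0$ of $Y$ and $\deg p\le k$, this gives

$$|p(z)|\le\|p\|_Y\,(1+C|z-z_0|)^{(n+1)k},\qquad z\in\mathbb C^{n+1}.\tag{4}$$

Let $L_l$ be the Legendre polynomials with $L_l(1)=1$, and put

$$\kappa_{\eta,K}(s)=K^{-2}\sum_{l<K}(2l+1)L_l(1-2s/\eta).$$

Orthogonality and the bound $|L_l|\le1$ on $[-1,1]$ give

$$\kappa_{\eta,K}(0)=1,\qquad |\kappa_{\eta,K}|\le1\text{ on }[0,\eta],\qquad\|\kappa_{\eta,K}\|_{L^2(0,\eta)}=\sqrt\eta/K.\tag{5}$$

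Moreover, $q(0)=(K^2/\eta)\int_0^\eta q\,\kappa_{\eta,K}\,ds$ whenever $\deg q<K$. Hence $|q(0)|\le K\eta^{-1/2}\|q\|_{L^2(0,\eta)}$ for such $q$.

The next lemma extends this bound beyond polynomials. Inequalities like (ii) are well studied [15]; we include a short proof in the style of Turán's method.

**Lemma 3.** *Let $\eta>0$ and write $\|\phi\|=\|\phi\|_{L^2(0,\eta)}$.*

*(i) Suppose $\phi$ is holomorphic near the disc $|s|\le\rho$, where $\rho\ge2\eta$, and $|\phi|\le A$ on this disc. Then for every integer $K\ge1$,*

$$|\phi(0)|\le K\big(\eta^{-1/2}\|\phi\|+2A(\eta/\rho)^K\big).$$

*(ii) Suppose $\prod_{j=1}^N(\frac d{ds}-\mu_j)\phi=0$, where $|\mu_j|\le N/(5\eta)$. Then $|\phi(0)|\le24N\eta^{-1/2}\|\phi\|$.*

*Proof.* (i) The Taylor polynomial of degree $K-1$ is within $2A(\eta/\rho)^K$ of $\phi$ on $[0,\eta]$. Apply the preceding bound to it.

(ii) Put $h=\eta/N$. The nodes $z_j=e^{h\mu_j}$ satisfy $|z_j-1|\le1/4$. Fix $|s|\le2\eta$ and $s_0\in[0,h]$. The function $\psi(z)=\exp(\frac{s-s_0}{h}\log z)$ is bounded by $8^N$ on $|z-1|\le1/2$. By Cauchy's formula, its divided differences of order $l$ at the nodes have modulus at most $2\cdot4^l8^N$. Newton's formula shows that its Hermite interpolant $\sum_{l<N}\pi_lz^l$ satisfies

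$$\sum_l|\pi_l|\le\sum_{l<N}2\cdot4^l8^N(9/4)^l\le72^N.$$

The function $\mu\mapsto e^{\mu s}-\sum_l\pi_le^{\mu(s_0+lh)}$ vanishes at the $\mu_j$, counted with multiplicity. Therefore $\phi(s)=\sum_l\pi_l\phi(s_0+lh)$. Apply the Cauchy–Schwarz inequality and average over $s_0$ to get

$$|\phi(s)|\le72^N\sqrt{N/\eta}\,\|\phi\|\le2^{8N}\eta^{-1/2}\|\phi\|.$$

Now use (i) with $\rho=2\eta$ and $K=8N$. ∎

We also need polynomial cutoffs. They come from the standard device of amplifying a rough approximation of a step, used for example in [16].

**Lemma 4.** *For $0<\eta\le T$ and an integer $K\ge1$, there is a polynomial $\chi_{\eta,K}$ of degree at most $CK/\eta$ that maps $[-T,T]$ into $[0,1]$ and satisfies*

$$|\chi_{\eta,K}(s)-\mathbf 1_{s>0}|\le(\eta/|s|)^K,\qquad 0<|s|\le T.$$

*Proof.* For odd $l$, the function $s^{-2}\sin^2(l\arcsin(s/T))$ is a polynomial of degree $2l-2$. On $[-T,T]$ it lies between $0$ and $s^{-2}$, and its integral is at least $cl$. Let $\theta$ be its primitive, normalized by $\theta(-T)=0$ and $\theta(T)=1$. For a suitable $l\le C/\eta$ we have $|\theta(s)-\mathbf 1_{s>0}|\le\eta/(4|s|)$. The polynomial

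$$\Theta(y)=\sum_{j=K}^{2K-1}\binom{2K-1}{j}y^j(1-y)^{2K-1-j}$$

satisfies $0\le\Theta(y)\le(4y)^K$ and $\Theta(y)+\Theta(1-y)=1$ on $[0,1]$. Take $\chi_{\eta,K}=\Theta\circ\theta$. ∎

## 3 Polynomial Systems

This section uses only Assumption 1. We first approximate a single step. The construction multiplies a polynomial in $t$ by a factor that nearly vanishes on the arc before the switch. The switch then behaves like an endpoint of an interval, where polynomials have finer resolution.

**Lemma 5.** *Fix a switching time $\tau=\tau_i$ and a real polynomial $q(t,x)$ that does not vanish identically on arc $i+1$. There are $\eta_0\in(0,1)$ and an index $j$ with the following property. For $0<\eta\le\eta_0$ and every integer $K\ge\log(1/\eta)$, there is a real polynomial $Q=a(t)+b(t)[x]_j$ such that:*

*(i) $\deg Q\le CK/\eta$ and $\|Q\|_Y\le e^{CK}$;*

*(ii) for every integer $K'\ge1$, the polynomial*

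$$S=\chi+(1-\chi)\,qQ,\qquad\chi=\chi_{\eta/6,K'}(t-\tau-\eta/2),\tag{6}$$

*satisfies $\|S(\cdot,x^*(\cdot))-\mathbf 1_{t>\tau}\|_{L^2(0,T)}\le C(e^{-K'}+\sqrt\eta/K)$.*

*Proof.* Write $s=t-\tau$. By Assumption 1, some component $[x_{i+1}-x_i]_j$ is not identically zero near $\tau$. It vanishes at $\tau$, so

$$q(t,x_{i+1}(t))\,[x_{i+1}(t)-x_i(t)]_j=s^l/W(t),$$

where $l\ge1$ and $W$ is holomorphic and nonzero near $\tau$. Choose $\eta_0$ so that $W$, $1/W$ and $x_i$ are holomorphic near $|s|\le4\eta_0$, and so that $I_i$ and $I_{i+1}$ have length at least $2\eta_0$.

Let $W_K$ be the Taylor polynomial of $W$ at $\tau$ of degree $2K$. Put $\kappa=\kappa_{2\eta,K}$ and

$$b_0(t)=W_K(t)\left(\frac{1-\kappa(s)}{s}\right)^l.$$

By (3), $|\kappa|\le C^K$ on the circle $|s|=2\eta$. Since $1/\eta\le e^K$, the maximum principle gives $|b_0|\le e^{C_1K}$ for $|s|\le2\eta$. Take a Taylor polynomial $\xi$ of $[x_i]_j$, of degree $O(K)$, whose error on this disc is at most $e^{-(C_1+1)K}$. Set $Q_0=b_0(t)([x]_j-\xi(t))$. Then

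$$(qQ_0)(t,x^*(t))=\begin{cases}O(e^{-K}),&-2\eta\le s\le0,\\(1-\kappa(s))^l+O(e^{-K}),&0\le s\le2\eta.\end{cases}\tag{7}$$

Next we localize $Q_0$. For some integer constant $C_2$, it has degree at most $C_2K$, and $|Q_0|\le4^{C_2K}$ when $|s|\le2\eta$ and $x\in Z$. By (3), $|Q_0|\le(|s|/\eta)^{3C_2K}$ on the rest of $Y$. Define

$$Q=\chi_1(s+3\eta/2)\,\chi_1(3\eta/2-s)\,Q_0,\qquad\chi_1=\chi_{\eta/4,\,(3C_2+2)K}.$$

On $Y$, the product of the two cutoffs lies in $[0,1]$. It is at least $1-2\cdot4^{-K}$ for $|s|\le\eta$. For $|s|\ge2\eta$ it is at most $(\eta/|s|)^{(3C_2+2)K}$, so $|Q|\le4^{-K}$ there. This proves (i).

Let $\omega(t)=(qQ)(t,x^*(t))$. These bounds, together with (5) and (7), give

$$|\omega|\le C\text{ on }[0,T],\qquad|\omega|\le Ce^{-K}\text{ on }[0,\tau],\qquad\|\omega-1\|_{L^2(\tau,\tau+\eta)}\le C\sqrt\eta/K.$$

The last estimate uses $|(1-\kappa)^l-1|\le2^l|\kappa|$. Along the trajectory, $|S|\le3^{-K'}+Ce^{-K}$ on $[0,\tau]$. After $\tau$ we have $S-1=(1-\chi)(\omega-1)$, and $1-\chi\le3^{-K'}$ on $[\tau+\eta,T]$. Finally, $e^{-K}\le\sqrt\eta\,e^{-K/2}\le C\sqrt\eta/K$. This proves (ii). ∎

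The proof uses only the analyticity of the arcs and the fact that they differ. It therefore also applies with time reversed.

**Theorem 6.** *Under Assumption 1:*

*(i) $e(k,B)\ge c/\sqrt{B(k+B)}$ for all $k\ge1$ and $1\le B<\infty$;*

*(ii) there is a constant $C$ such that $e(k,B)\le C/\sqrt{kB}$ whenever $k\ge2$ and $C\log k\le B\le k$.*

*In particular, $E(u_k)\le e(k,k)\le C/k$ for all $k\ge1$.*

*Proof.* (i) Fix a switch $\tau=\tau_i$ and an index $j$ with $2\delta=|[v_{i+1}-v_i]_j|>0$. Given $p$ of degree at most $k$ with $\|p\|_Y\le e^B$, define

$$\phi_-(s)=[p(\tau-s,x_i(\tau-s))-v_i]_j,\qquad\phi_+(s)=[p(\tau+s,x_{i+1}(\tau+s))-v_{i+1}]_j.$$

Since $x^*$ is continuous, one of these functions, which we call $\phi$, satisfies $|\phi(0)|\ge\delta$.

Fix a small $\eta_0$ and let $\eta=\eta_0\min\{1,B/k\}$. By (4), with $z_0=(\tau,x^*(\tau))$, we have $|\phi|\le e^{B+Ck\eta}+C\le e^{CB}$ on $|s|\le2\eta$. Apply Lemma 3(i) with $\rho=2\eta$ and $K=\lceil C'B\rceil$. For a large constant $C'$, the remainder $2Ke^{CB}2^{-K}$ is at most $\delta/2$. Thus

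$$E(p)\ge\|\phi\|_{L^2(0,\eta)}\ge\frac{\delta\sqrt\eta}{2K}\ge\frac c{\sqrt{B(k+B)}}.$$

(ii) Apply Lemma 5 at each switch with $q=1$, $K'=K$ and a common $\eta_0$. Call the resulting polynomials $S_i$, and put

$$p=v_1+\sum_{i=1}^{r-1}(v_{i+1}-v_i)S_i.$$

For some $C_3\ge1$ we have $\deg p\le C_3K/\eta$, $\|p\|_Y\le e^{C_3K}$ and $E(p)\le C\sqrt\eta/K$. Choose $K=\lfloor\eta_0B/C_3\rfloor$ and $\eta=C_3K/k$. The hypotheses on $B$ give $\eta\le\eta_0$ and $K\ge\log k\ge\log(1/\eta)$, so this choice is allowed. It yields the stated bound.

For the last assertion take $B=k$, and use $p=0$ for the finitely many $k$ not covered by (ii). ∎

**Remark 7.** The proof of (i) needs a bound on $p$ only in a box around one switching point. Suppose that some switching state is interior to $X$, and that $p$ takes values in $U$ on $[0,T]\times X$, as is imposed in [8]. Then $E(p)\ge ck^{-1/2}$. In this situation, enforcing the input constraint on the polynomial loses at least half of the exponent.

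## 4 Exponential Arcs

This section shows that the rate $1/k$ can be exceeded, and finds the exact exponent, for the following class of trajectories.

**Assumption 8.** Each $x_i$ is a finite sum $\sum_{\lambda\in\Sigma_i}c_{i,\lambda}(t)e^{\lambda t}$, where $\Sigma_i\subset\mathbb C$ and the $c_{i,\lambda}$ are nonzero vectors of complex polynomials.

This holds whenever $f$ and $g$ are affine in $x$ and independent of $t$. Define

$$d_i=1+\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Sigma_i,\qquad d=\min_{1\le i<r}\max\{d_i,d_{i+1}\}.\tag{8}$$

We call arc $i$ *rich* if $d_i\ge d$. Every switch has a rich arc on at least one side. The upper bound requires one more hypothesis.

**Assumption 9.** For each rich arc, $\Sigma_i$ contains numbers $\lambda_1,\dots,\lambda_{d-1}$ such that $|\alpha\cdot\lambda|\ge e^{-C|\alpha|}$ for all nonzero $\alpha\in\mathbb Z^{d-1}$.

**Remark 10.** This is automatic when $d\le2$. It also holds when the exponents are algebraic numbers, because Liouville's inequality gives $|\alpha\cdot\lambda|\ge c|\alpha|^{-C}$ for any $\mathbb Q$-independent choice. In particular, it holds for every time-invariant linear system whose state matrix has rational entries.

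### 4.1 Polynomials on an Arc

**Lemma 11.** *Under Assumptions 1 and 8:*

*(i) for $k\ge1$, there is an operator $\prod_{j=1}^N(\frac d{dt}-\mu_j)$, with $N\le Ck^{d_i}$ and $|\mu_j|\le Ck$, that annihilates $p(t,x_i(t))$ for every $p$ of degree at most $k$;*

*(ii) for each $\lambda\in\Sigma_i$, there is a complex polynomial $w$ with $w(t,x_i(t))=e^{\lambda t}$;*

*(iii) if $d_j<d_i$, some real polynomial vanishes on arc $j$ and does not vanish identically on arc $i$.*

*Proof.* (i) The function $p(t,x_i(t))$ is a combination of terms $t^le^{\mu t}$, where $l\le Ck$ and $\mu$ is a sum of at most $k$ elements of $\Sigma_i$. The group generated by $\Sigma_i$ is free of rank $d_i-1$. These sums have coordinates $O(k)$ in a fixed basis, so there are $O(k^{d_i-1})$ of them.

(ii) Choose a component of $x_i$ in which $\lambda$ occurs. A suitable differential operator with constant coefficients maps it to $e^{\lambda t}$. By (1), the derivative of a polynomial in $(t,x)$ along the arc is again such a polynomial.

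(iii) By (i), polynomials of degree at most $k$ restrict to a space of dimension $O(k^{d_j})$ on arc $j$. Let $\lambda$ list a maximal $\mathbb Q$-independent subset of $\Sigma_i$. By (ii), the restrictions to arc $i$ include $t^le^{(\alpha\cdot\lambda)t}$ whenever $l$ and the entries of $\alpha$ are integers in $[0,ck]$. These are at least $ck^{d_i}$ independent functions. For large $k$, the kernel of restriction to arc $j$ is therefore not contained in the kernel for arc $i$. Take the real or imaginary part of a polynomial that lies only in the first kernel. ∎

The same dimension count shows that $d_i\le n+1$.

### 4.2 Degree Reduction

In this subsection Assumptions 1, 8 and 9 hold, and $d\ge2$. Let $k$ and $\nu$ be positive integers with $\nu\le k^{d-1}$, and put

$$N=\nu k.$$

We show that polynomials of degree $O(k)$ in $(t,x)$ can imitate polynomials of degree $O(N)$ in $t$. The first step treats one exponential on one arc. Its estimate for products over arithmetic progressions is similar to [12, Lemma 2.4].

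**Lemma 12.** *For each rich arc $i$ there are complex polynomials $P_\mu(t,x)$ of degree at most $Ck$, with coefficients polynomial in $\mu$, such that for $|\mu|\le k$,*

$$\|P_\mu\|_Y\le C^N,\qquad|P_\mu(t,x_i(t))-e^{\mu t}|\le(C/\nu)^N\quad(t\in I_i).$$

*Proof.* Take $\lambda_1,\dots,\lambda_{d-1}$ from Assumption 9, and corresponding polynomials $w_1,\dots,w_{d-1}$ from Lemma 11(ii). The points $\mu_\alpha=\alpha\cdot\lambda$, for $\alpha\in\{0,\dots,k-1\}^{d-1}$, have modulus at most $Ck$. Their mutual distances are at least $2\epsilon$, where $\epsilon=e^{-Ck}$. They form $k^{d-2}$ arithmetic progressions of length $k$ and step $\lambda_1$.

Select $\nu$ of these progressions with repetition, using none more than $k$ times. This gives $N$ nodes, with multiplicities $k_\alpha\le k$. Let $\Omega(z)=\prod_\alpha(z-\mu_\alpha)^{k_\alpha}$. By Hermite's formula, the interpolant of an entire function $\psi$ at these nodes is $\sum_\alpha\sum_{l<k_\alpha}c_{\alpha,l}(\mu)\psi^{(l)}(\mu_\alpha)$, where

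$$c_{\alpha,l}(\mu)=\frac1{2\pi\mathrm i\,l!}\oint_{|z-\mu_\alpha|=\epsilon}\frac{\Omega(z)-\Omega(\mu)}{z-\mu}\,\frac{(z-\mu_\alpha)^l}{\Omega(z)}\,dz.$$

Define

$$P_\mu(t,x)=\sum_\alpha\sum_{l<k_\alpha}c_{\alpha,l}(\mu)\,t^l\,w(t,x)^\alpha.$$

Its degree is at most $Ck$. On arc $i$, it is the value at $\mu$ of the interpolant of $z\mapsto e^{zt}$. The Hermite–Genocchi formula bounds the interpolation error by

$$|\Omega(\mu)|\,\frac{T^Ne^{CkT}}{N!}\le\left(\frac{Ck}N\right)^N=\left(\frac C\nu\right)^N.$$

It remains to bound the coefficients. Let $z$ lie on one of the circles, and order the points of a progression by their distance from $z$. The nearest is at distance at least $\epsilon$. The $(j+1)$-th is at distance at least $j|\lambda_1|/2$, because any $j+1$ of the points have diameter at least $j|\lambda_1|$. The product of the $k$ distances is therefore at least

$$\epsilon\,(k-1)!\,(|\lambda_1|/2)^{k-1}\ge(k/C)^k.$$

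Hence $|\Omega(z)|\ge(k/C)^N$. The difference quotient of $\Omega$ has modulus at most $N(Ck)^{N-1}$, so $|c_{\alpha,l}(\mu)|\le C^N$. The sum defining $P_\mu$ has $N$ terms, and $\|t^lw^\alpha\|_Y\le C^k$. This gives $\|P_\mu\|_Y\le C^N$. ∎

The polynomial $P_\mu$ may be very inaccurate on the other arcs. However, its size there is only $C^N$, while its error on its own arc gains a factor $\nu^{-N}$. The next lemma uses this gap by multiplying one error term from each rich arc.

**Lemma 13.** *For every fixed $C_0$ there are constants $\nu_0$ and $C$ with the following property. Let $\nu_0\le\nu\le k^{d-1}$. Let $a(t)$ be a real polynomial with $\deg a\le C_0N$ and $\|a\|_{[0,T]}\le e^{C_0N}$. Then there is a real polynomial $\tilde a(t,x)$ such that*

$$\deg\tilde a\le Ck,\qquad\|\tilde a\|_Y\le\nu^{CN},\qquad|\tilde a-a|\le2\nu^{-N}\ \text{ on every rich arc.}$$

*Proof.* Put $R=\nu^2$, and take $\nu_0\ge2$ large enough that $R\ge2T$. For $|\zeta|=R$ let $\mu_\zeta=k\bar\zeta/R$. For each rich arc $i$, use the polynomials of Lemma 12 to define

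$$G_{i,\zeta}(t,x)=1-(\zeta-t)\int_0^{\mu_\zeta}e^{-\mu\zeta}P_\mu(t,x)\,d\mu,$$

where the integral is along the line segment. On this segment $|\mu|\le k$ and $\mu\zeta=R|\mu|$. Thus, for $t\in[0,T]$,

$$|\zeta-t|\int_0^{\mu_\zeta}|e^{-\mu\zeta}|\,|d\mu|\le2,$$

and $\|G_{i,\zeta}\|_Y\le C^N$. If $P_\mu$ were replaced by $e^{\mu t}$, the expression for $G_{i,\zeta}$ would equal $e^{\mu_\zeta(t-\zeta)}$. Since $kR=N\nu$, it follows that on arc $i$,

$$|G_{i,\zeta}|\le e^{kT-N\nu}+2(C/\nu)^N\le(C'/\nu)^N.$$

Let $G_\zeta$ be the product of the $G_{i,\zeta}$ over the rich arcs. There are at most $r$ factors. For large $\nu_0$ we obtain

$$\deg G_\zeta\le Ck,\qquad\|G_\zeta\|_Y\le C^N,\qquad|G_\zeta|\le(C/\nu)^N\le\nu^{-N/2}\ \text{ on every rich arc.}\tag{9}$$

Moreover, $1-G_\zeta$ is divisible by $\zeta-t$.

By (3), $|a(\zeta)|\le e^{C_0N}(CR)^{C_0N}\le\nu^{C_1N}$ on the circle, for some integer constant $C_1$. Put $\ell=2C_1+2$ and

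$$\tilde a(t,x)=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}a(\zeta)\,\frac{1-G_\zeta(t,x)^\ell}{\zeta-t}\,d\zeta,$$

where the real part is taken coefficientwise. The integrand is a polynomial in $(t,x)$ of degree at most $C\ell k$, with coefficients continuous in $\zeta$. This gives the degree bound, and (9) gives the bound on $Y$. By Cauchy's formula, on a rich arc,

$$|\tilde a-a|\le2\max_{|\zeta|=R}|a(\zeta)|\,|G_\zeta|^\ell\le2\nu^{C_1N-\ell N/2}=2\nu^{-N}.\qquad∎$$

### 4.3 Rate of Convergence

We can now prove the main result. For $B=\infty$, the quantity $\log(2B/k)/B$ is read as zero.

**Theorem 14.** *Let Assumptions 1 and 8 hold, and let $1\le k\le B\le\infty$.*

*(i) We have $e(k,B)\ge c\max\{k^{-d},\ \log(2B/k)/B\}$.*

*(ii) If Assumption 9 also holds, then $e(k,B)\le C\max\{k^{-d},\ \log(2B/k)/B\}$. In particular, $E(u_k)\asymp k^{-d}$.*

*Proof.* (i) Choose a switch with $\max\{d_i,d_{i+1}\}=d$. Given $p$ of degree at most $k$, define $\phi$, $\delta$ and $\eta_0$ as in the proof of Theorem 6(i).

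By Lemma 11(i), $\phi$ solves a constant-coefficient equation of order $O(k^d)$ whose characteristic roots are $O(k)$. After adding zero roots, the order $N$ is still $O(k^d)$, and all roots have modulus at most $N/(5\eta_0)$. Lemma 3(ii) gives $\delta\le Ck^dE(p)$.

Now suppose $\|p\|_Y\le e^B$ with $B$ finite, and put $\rho=2\eta_0B/k$. The arcs are entire functions of exponential type. By (4),

$$|\phi|\le e^{B+Ck(1+\rho)}\le e^{CB}\qquad\text{on }|s|\le\rho.$$

Apply Lemma 3(i) with $\eta=\eta_0$ and $K=\lceil C'B/\log(2B/k)\rceil$. Then $(\eta_0/\rho)^K\le e^{-C'B}$, so the remainder is at most $\delta/2$ for large $C'$. Hence $E(p)\ge c/K\ge c\log(2B/k)/B$.

(ii) If $d=1$, the claim follows from $e(k,k)\le C/k$. Let $d\ge2$. We first show that, for suitable constants $C_4$ and $\nu_0$,

$$e\big(C_4k,\ C_4k\nu\log\nu\big)\le\frac C{k\nu}\qquad\text{whenever }\nu_0\le\nu\le k^{d-1}.\tag{10}$$

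Consider a switch whose right arc is rich. By Lemma 11(iii) and multiplication, there is a fixed real polynomial $q$ that vanishes on all arcs that are not rich, but not identically on this arc. If all arcs are rich, take $q=1$.

Apply Lemma 5 with $\eta=\eta_0$, $K=N=\nu k$ and $K'=k$. The coefficients $a,b$ of $Q$ have degree $O(N)$ and magnitude $e^{O(N)}$ on $[0,T]$. Apply Lemma 13 to both, and replace $Q$ in (6) by $\tilde Q=\tilde a+\tilde b\,[x]_j$. This changes $S$ by $O(\nu^{-N})$ on the rich arcs. It does not change $S$ on the other arcs, because $q$ vanishes there.

The new polynomial has degree at most $Ck$ and magnitude at most $\nu^{CN}$ on $Y$. Since $N\le k^d$, it approximates the step with error at most

$$C(e^{-k}+1/N+\nu^{-N})\le C/N.$$

If only the left arc is rich, reverse time to approximate $\mathbf 1_{t<\tau}$, and subtract the result from one. Summing the steps as in Theorem 6(ii) proves (10).

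Given $k$ and $B$, put

$$y=B/k,\qquad k'=\lfloor k/C_4\rfloor,\qquad\nu=\Big\lfloor\min\big\{(k')^{d-1},\ y/\log(2y)\big\}\Big\rfloor,$$

where the second entry is omitted if $B=\infty$. If $\nu\ge\nu_0$, then $\nu\log\nu\le y$, and (10) gives $e(k,B)\le C/(k'\nu)$. This is the required bound. If $\nu<\nu_0$, then $k$ or $y$ is bounded by a constant. The required bound is then at least $c/k$, and Theorem 6 applies. The statement about $u_k$ follows from Lemma 2. ∎

**Remark 15.** Let $d\ge2$, and suppose $\deg p\le k$ and $E(p)\le Ck^{-d}$. Apply part (i) with $B=\max\{k,\log\|p\|_Y\}$. It first gives $B\ge ck^d$, and substituting this back gives $B\ge ck^d\log k$ for large $k$. Thus, under Assumptions 1, 8 and 9, every solution of (2) satisfies

$$\|u_k\|_Y\ge k^{ck^d}$$

for large $k$. By part (ii), magnitude $k^{Ck^d}$ is enough for some controller to achieve the same rate.

**Remark 16.** The lower bounds apply without change to controllers extracted from an SDP. The upper bounds on $E(u_k)$ concern exact moments, and we do not claim that the SDP of order $k$ is accurate enough to realize them. For fixed $k$, they are realized in the limit as the moments converge. For this, the generalized inverse should discard eigenvalues below a fixed positive threshold that is smaller than every positive eigenvalue of the exact matrix. The claim then follows from continuity of spectral projections.

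## 5 Examples

The first example gives explicit constants for a benchmark of [5]. The second realizes every larger exponent, and the third shows that Assumption 9 cannot be omitted.

### 5.1 Double Integrator

In [5], the system $[\dot x]_1=[x]_2$, $[\dot x]_2=u$, with $|u|\le1$, is driven from $(0.3,1)$ to the origin in minimum time. The optimal control equals $-1$ for a time $T_1=1+\sqrt{0.8}$, and then $+1$ for a time $T_2=\sqrt{0.8}$. Here $T=T_1+T_2$ and $d=1$.

**Theorem 17.** *For this problem, let $c_*=\sqrt{T_1T_2/T}=0.7794\ldots$ Then:*

*(i) $c_*/(k+\frac12)\le e_k\le c_*/k$ for every $k\ge1$;*

*(ii) $\liminf_{k\to\infty}\max_{t\in[0,T]}u_k(t,x^*(t))\ge1.179$.*

*Proof.* (i) Put $s=t-T_1$ and $s_\pm=\max\{\pm s,0\}$. Along the trajectory, the affine functions of $(t,x)$ span the same space as $1$, $s_+$, $s_-$ and $s_+^2-s_-^2$. Since $s_+s_-=0$, polynomials of degree at most $k$ restrict to

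$$V_k=\operatorname{span}\big\{1,\ s_\pm^l\ (1\le l\le2k-1),\ s_+^{2k}+(-1)^ks_-^{2k}\big\}.$$

Let $\mathcal Z_K\subset L^2(0,T)$ consist of the functions that are polynomials of degree less than $K$ on each side of the switch. The jump at the switch is a linear functional on $\mathcal Z_K$. It is represented by

$$\Delta_K(s)=\begin{cases}(K^2/T_2)\,\kappa_{T_2,K}(s),&s>0,\\-(K^2/T_1)\,\kappa_{T_1,K}(-s),&s<0,\end{cases}$$

and (5) gives $\|\Delta_K\|=K/c_*$. The control $u^*\in\mathcal Z_K$ has jump $2$. Its distance from the continuous elements of $\mathcal Z_K$ is therefore $2c_*/K$. The space $V_k$ contains the continuous elements of $\mathcal Z_{2k}$ and is contained in those of $\mathcal Z_{2k+1}$. This proves (i).

(ii) Let $K=2k+1$. Within $\mathcal Z_K$, the space $V_k$ is defined by continuity and one linear relation between the two leading coefficients. Let $\Lambda$ be a unit vector representing this relation. It is a combination of the normalized Legendre polynomials of degree $2k$ on the two intervals. Hence $\sup|\Lambda|=O(\sqrt k)$, $\langle\Delta_K,\Lambda\rangle=O(\sqrt k)$ and $\langle u^*,\Lambda\rangle=0$.

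Put $\Delta'=\Delta_K-\langle\Delta_K,\Lambda\rangle\Lambda$. By Lemma 2, the residual $u^*-u_k(\cdot,x^*(\cdot))$ equals $2\Delta'/\|\Delta'\|^2$. Uniformly on the second arc, this gives

$$u_k(t,x^*(t))=1-\frac{2T_1}T\,\kappa_{T_2,K}(s)+O(1/k).$$

The Mehler–Heine formula [17, Theorem 8.1.1] states that $L_l(\cos(z/l))\to J_0(z)$ locally uniformly. Here $J_0$ and $J_1$ are Bessel functions. At $s=T_2(1-\cos(z/K))/2$ it gives

$$\kappa_{T_2,K}(s)\longrightarrow\int_0^12yJ_0(yz)\,dy=\frac{2J_1(z)}z.$$

The minimum of this function is $-0.13227\ldots$, and $2T_1/T=1.3585\ldots$ This proves (ii). ∎

At the highest order used in [5], namely $2k=12$, every controller of degree $k$ has error above $0.119$. Even with exact moments and arbitrarily high degree, the extracted controller exceeds the input bound by more than $17\%$ on the optimal trajectory itself.

### 5.2 Diagonal Linear System

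Let $[\dot x]_j=-\lambda_j[x]_j+u$ for $j=1,\dots,n$, where $\lambda_j\ge1$. Take $x(0)=0$, $U=[-1,1]$ and $X=X_T=[-2,2]^n$, and minimize $\int_0^2(1-t)u\,dt$. Every control is admissible, so the unique optimal control is $u^*=\operatorname{sign}(t-1)$. Every exponent $-\lambda_j$ occurs on both arcs. Theorem 14 and Remark 10 give

$$E(u_k)\asymp k^{-2}\quad\text{if all }\lambda_j\text{ are rational},\qquad E(u_k)\asymp k^{-(n+1)}\quad\text{if }\lambda_j=2^{(j-1)/n}.$$

The optimal control is the same in both cases. Together with Section 5.1, this realizes every positive integer as the exponent $d$.

### 5.3 Nearly Resonant Bilinear System

Let $n\ge2$, $\lambda_j=2^{(j-1)/n}$ and $\beta\in(3,4)^n$. Consider

$$[\dot x]_j=\big(\lambda_j[u]_1+[\beta]_j[u]_2\big)[x]_j,\qquad x(0)=(1,\dots,1),\qquad U=[0,1]^2.$$

Take $X=X_T=[0,e^{19}]^n$ and minimize $\int_0^3\big((t-1)[u]_1+(t-1)(t-2)[u]_2\big)dt$. Every control is admissible. The unique optimal control takes the values $(1,0)$, $(0,1)$ and $(0,0)$ on successive unit intervals. Assumptions 1 and 8 hold, with $d_1=n+1$ and $d_3=1$, so $d=d_2$.

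**Theorem 18.** *For a residual set of $\beta\in(3,4)^n$, we have $d=n+1$, and yet $e_k>k^{-2}/\log k$ for infinitely many $k$.*

*Proof.* No nonzero polynomial vanishes on the first arc. Thus $M_k(y_\gamma)$ is positive definite, and $e_k$ depends continuously on $\beta$. For each $k_0\ge2$, the set

$$\{\beta:\ e_k>k^{-2}/\log k\ \text{ for some }k\ge k_0\}$$

is therefore open. It contains every rational $\beta$, by Theorem 14(i) with $d=2$, so it is also dense. Intersect these sets and remove the countably many hyperplanes on which the entries of $\beta$ are $\mathbb Q$-dependent. The remaining set is residual, and it is nonempty by Baire's theorem. ∎

## 6 Conclusion

For piecewise constant optimal controls satisfying Assumption 1, the extraction of [5] applied to exact moments converges along the optimal trajectory at rate $O(1/k)$. No polynomial controller of degree $k$ and magnitude $e^{O(k)}$ has a better rate. On exponential arcs satisfying Assumption 9, the exact rate is $k^{-d}$, and no other polynomial extraction improves it. For $d\ge2$, this accuracy forces the controller to be extremely large away from the trajectory. Two questions remain open: the exact rate for arcs that are not exponential polynomials, and the relaxation order needed to reach these rates with computed moments.
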